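# Multilabel reductions with linear scorers: how much margin does a convex loss need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel problems are often solved by applying a multiclass loss to each relevant label. Such reductions are known to be consistent for precision@$k$ or recall@$k$ when the scorer is unrestricted. We ask whether this extends to linear scorers on noise-free, linearly separable data, where the margin $\gamma$ is measured relative to the largest absolute score. We find a sharp threshold at $\gamma=1/3$. Below it, given enough labels, *every* non-negative convex multiclass loss that treats the labels symmetrically can fail completely: on some distribution, its optimal linear risk is approached by scorers with zero precision@$k$ and recall@$k$. At or above the threshold, the Weston–Watkins hinge loss is consistent for both measures. The softmax cross-entropy can fail completely at any margin below one, and we determine its exact threshold in terms of $k$ and the number of relevant labels. All results concern unregularised population risks.

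## 1 Introduction

In multilabel classification, each instance has a set of relevant labels, which we wish to rank above the rest. A common strategy is to reduce this task to binary or multiclass classification. Menon et al. [2019] analysed five reductions: one-versus-all (OVA), pick-all-labels (PAL), their normalised versions (OVA-N, PAL-N), and pick-one-label (POL). With a suitable base loss, the first two are consistent for precision@$k$, and the other three for recall@$k$. If the labels are a function of the instance, the two measures have the same optimal scorers, and so all five reductions are consistent for both.

These guarantees require minimisation over all scorers. For a restricted class, PAL and PAL-N remain exact if the base loss is the top-$k$ error itself [Menon et al., 2019, Corollary 8], but that loss is not convex. This leaves two questions. Does *some* convex base loss preserve the guarantee for linear scorers, at least on separable data? And does a large margin help?

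Earlier work gives reasons for doubt. Gupta et al. [2024] observed that PAL with the softmax penalises confidently predicted relevant labels, and demonstrated the harm experimentally. Joshi et al. [2025] constructed policy classes on which maximum likelihood fails when there are several correct answers. For single-label data, particular consistent losses can fail with linear scorers despite separability [Long and Servedio, 2013, Zhang and Agarwal, 2020], including for the top-$k$ error [Yang and Koyejo, 2020, Cortes et al., 2024]. Lower bounds against broad families of convex losses are known for binary classification with noisy labels [Long and Servedio, 2010, Ben-David et al., 2012]. On the positive side, the class-dependent bounds of Cortes et al. [2024] and Mao et al. [2024] contain a "minimisability gap", which need not vanish for linear scorers. To our knowledge, none of these works answers either question.

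| Reduction | Base loss | Collapse is possible for | Analysis |
|---|---|---|---|
| OVA | Logistic | no $\gamma>0$ | Standard; see §4.2 |
| PAL, PAL-N, POL, OVA-N | Any convex, symmetric | every $\gamma<1/3$ | Theorem 3 |
| PAL, PAL-N, POL | Weston–Watkins hinge | exactly $\gamma<1/3$ | Theorem 3, Proposition 4 |
| PAL, PAL-N, POL | Softmax | every $\gamma<1$ | Proposition 6 |
| OVA-N | Logistic | every $\gamma<1$ | Proposition 6 |

Table 1: Linear scorers on data separable with margin $\gamma$ (Definition 1). A reduction *collapses* if its optimal linear risk is approached by scorers that rank $k$ irrelevant labels above all relevant ones (Definition 2). The negative results require sufficiently many labels, both relevant and in total.

We answer both questions (see Table 1). Our contributions are:

(1) we show that for any margin below $1/3$ and enough labels, every convex, symmetric base loss can drive precision and recall to zero in four of the five reductions (Theorem 3).

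(2) we show that $1/3$ is the exact threshold for the three multiclass reductions. Above it, there is a successful loss that also keeps the guarantees of Menon et al. on arbitrary distributions (Proposition 4).

(3) we find the exact threshold for collapse of the softmax when each instance has at most $s$ relevant labels. It tends to one as $s/k$ grows (Proposition 6).

## 2 Background and notation

### 2.1 Multilabel reductions

Let $\mathbb P$ be a distribution over instances $x\in\mathbb R^d$ and nonzero label vectors $y\in\{0,1\}^L$. We identify $y$ with its set of relevant labels, and write $\mathbf 1_S$ for the indicator vector of a set $S$. Fix $1\le k<L$. For a scorer $f\colon\mathbb R^d\to\mathbb R^L$,

$$\mathrm{Prec@}k(f)\doteq\mathbb E\,\frac{|y\cap \mathrm{Top}_k(f(x))|}{k},\qquad \mathrm{Rec@}k(f)\doteq\mathbb E\,\frac{|y\cap \mathrm{Top}_k(f(x))|}{|y|}.$$

Ties may be broken arbitrarily. We write $\mathrm{reg}(f;\mathrm P@k)$ and $\mathrm{reg}(f;\mathrm R@k)$ for the shortfall from the best value over all scorers.

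A multiclass loss $\ell\colon[L]\times\mathbb R^L\to\mathbb R_+$ is *convex* if each $\ell(i,\cdot)$ is. It is *symmetric* if $\ell(\pi(i),\pi f)=\ell(i,f)$ for every permutation $\pi$, where $(\pi f)_{\pi(j)}=f_j$. It is *shift-invariant* if $\ell(i,f+c\mathbf 1)=\ell(i,f)$ for all $c$. It is *top-$k$ consistent* if, on every multiclass distribution, vanishing excess $\ell$-risk over all scorers implies vanishing excess top-$k$ error.

The PAL and PAL-N losses are

$$\ell_{\rm PAL}(y,f)\doteq\sum_{i\in y}\ell(i,f),\qquad \ell_{\rm PAL-N}(y,f)\doteq\frac{\ell_{\rm PAL}(y,f)}{|y|}.$$

POL applies $\ell$ to one uniformly drawn relevant label, so its risk is that of PAL-N. Given a binary loss $\ell_{\rm BC}$, OVA uses $\sum_i\ell_{\rm BC}(y_i,f_i)$, and OVA-N uses

$$\sum_i\Big\{\frac{y_i}{|y|}\,\ell_{\rm BC}(1,f_i)+\Big(1-\frac{y_i}{|y|}\Big)\ell_{\rm BC}(0,f_i)\Big\}.$$

Thus OVA-N is PAL-N with the symmetric loss $\ell(i,f)=\ell_{\rm BC}(1,f_i)+\sum_{j\ne i}\ell_{\rm BC}(0,f_j)$.

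### 2.2 Separability and collapse

A *linear scorer* has the form $f(x)=Wx+b$. For a given reduction, $R(f)$ denotes the expected loss, and $R^{\rm lin}$ its infimum over linear scorers.

**Definition 1.** For $\gamma\in(0,1]$, a vector $g\in\mathbb R^L$ is *valid* for $y$ if $g_i\in[\gamma,1]$ for $i\in y$, and $g_i\in[-1,-\gamma]$ for $i\notin y$. A distribution is *$\gamma$-separable* if there is a linear scorer $g$ such that $g(x)$ is valid for $y$ almost surely.

A Euclidean margin of $\gamma$, with unit-norm instances and weights, implies this condition. The converse does not hold, and our lower bounds refer to Definition 1.

**Definition 2.** A scorer is *totally wrong* if, almost surely, at least $k$ irrelevant labels score strictly higher than every relevant label. A reduction *collapses* on $\mathbb P$ if the infimum of $R$ over totally wrong linear scorers equals $R^{\rm lin}$. It collapses *exactly* if such a scorer attains $R^{\rm lin}$.

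A totally wrong scorer has zero precision@$k$ and recall@$k$. Collapse is therefore the most severe way for consistency to fail.

## 3 The critical margin for convex losses

### 3.1 Margins below $1/3$: every symmetric loss can collapse

Our main result needs neither smoothness nor consistency of the base loss.

**Theorem 3.** *Let $0<\gamma<1/3$, $m\doteq\lceil 13000\,k/(1-3\gamma)^2\rceil$ and $L\ge 8m$. Let $\ell$ be any convex, symmetric multiclass loss.*

*(a) For each of PAL, PAL-N and POL, there is a finitely supported $\gamma$-separable distribution, with $d=2L$ and $|y|\le 2m$, on which the reduction collapses. The same thus holds for OVA-N with any non-negative convex binary loss.*

*(b) Suppose also that $\ell$ is differentiable and top-$k$ consistent, and that either $\ell$ is shift-invariant or $\ell(1,c\mathbf 1)\to\infty$ as $|c|\to\infty$. Then the distribution can be chosen so that the collapse is exact, while the separating scorer has precision@$k$ equal to one.*

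These distributions are very simple to classify: label $i$ is relevant if and only if the $i$th feature is positive. We have not optimised the constant in $m$.

To see where $1/3$ comes from, note that the scores of two relevant labels may differ by $1-\gamma$, while a relevant and an irrelevant label may differ by only $2\gamma$. A multiclass loss is shown one relevant label, and cannot tell which of its competitors are also relevant. For the summed loss to ignore differences among relevant labels, convexity forces each summand to be affine over differences up to $1-\gamma$. For the loss to be content with the separator, it must also have stopped decreasing at a difference of $2\gamma$. These demands conflict exactly when $1-\gamma>2\gamma$.

The proof makes this conflict quantitative (Lemma 8). As in Long and Servedio [2010], we then arrange for the gradient of the risk to vanish at a bad scorer. Here no label noise is needed, since the competition among relevant labels plays its role.

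### 3.2 Margins of at least $1/3$: a loss that succeeds

For $\gamma\ge1/3$, let $\rho$ equal $1$ on $(-\infty,1-\gamma]$, equal $0$ on $(2\gamma,\infty)$, and interpolate linearly in between. Define

$$\phi(z)\doteq\int_z^\infty\rho(u)\,du,\qquad \ell_\gamma(i,f)\doteq\sum_{j\ne i}\phi(f_i-f_j).\tag{1}$$

This loss is convex and symmetric. Up to scaling, $\ell_{1/3}$ is the hinge loss of Weston and Watkins [1999]. For larger $\gamma$, the hinge is smoothed.

**Proposition 4.** *Let $\gamma\in[1/3,1]$, and use the base loss $\ell_\gamma$.*

*(a) For every $\gamma$-separable distribution, every $k$, and every scorer $f$,*

$$\mathrm{reg}(f;\mathrm P@k)\le\frac2k\big(R_{\rm PAL}(f)-R^{\rm lin}_{\rm PAL}\big),\qquad \mathrm{reg}(f;\mathrm R@k)\le2\big(R_{\rm PAL-N}(f)-R^{\rm lin}_{\rm PAL-N}\big).$$

*Further, if either excess risk tends to zero, then so do both regrets.*

*(b) If $\gamma>1/3$, then $\ell_\gamma$ is top-$k$ consistent for every $k$.*

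A $\gamma$-separable distribution is separable with every smaller margin. So the plain hinge succeeds for all $\gamma\ge1/3$, and by Theorem 3 no convex, symmetric loss has a smaller threshold. Part (b) shows that, above the threshold, one need not give up consistency on noisy data.

Part (a) uses the fact that $\phi(z)+\phi(-z)$ is constant near zero, a local form of a condition known from learning with label noise [Ghosh et al., 2015]. Part (b) adapts the analysis of pairwise losses by Zhang [2004].

The number of relevant labels in Theorem 3 grows with $k$ and with $1/(1-3\gamma)$. Some growth in both is necessary.

**Lemma 5.** *Let $\gamma<1/3$ and $s<8\gamma k/(1-3\gamma)$. With the Weston–Watkins hinge, none of PAL, PAL-N and POL collapses on any $\gamma$-separable distribution with $|y|\le s$.*

## 4 The critical margin for the cross-entropy

### 4.1 An exact threshold

We now consider the softmax cross-entropy, $\ell(i,f)=-f_i+\log\sum_je^{f_j}$. Let

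$$\Lambda(s,k)\doteq\max_{m\in\{0,\dots,s\}}\frac{(s-m)(m+k)}{sk},\qquad\gamma^*(s,k)\doteq\frac{\Lambda(s,k)-1}{\Lambda(s,k)+1}.$$

When $s-k$ is even and non-negative, $\gamma^*(s,k)=\frac{(s-k)^2}{(s+k)^2+4sk}$.

**Proposition 6.** *Consider PAL, PAL-N or POL with the softmax cross-entropy.*

*(a) If $0<\gamma<\gamma^*(s,k)$, then for all sufficiently large $L$ there is a $\gamma$-separable distribution with $|y|=s$ on which $R^{\rm lin}$ is attained, and every linear minimiser is totally wrong. The same holds for OVA-N with the logistic loss.*

*(b) If $\gamma>\gamma^*(s,k)$, the softmax reductions do not collapse on any $\gamma$-separable distribution with $|y|\le s$.*

For $k=1$, three relevant labels suffice for collapse at any margin below $1/7$, and six suffice at any margin below $1/3$. Note that part (b) only excludes collapse, and does not assert consistency.

### 4.2 Implications

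**OVA and PAL are not interchangeable.** On separable data, OVA with the logistic loss has $R^{\rm lin}_{\rm OVA}=0$, as one sees by scaling up the separator. An instance with any score of the wrong sign, or equal to zero, incurs loss at least $\log2$. Both regrets are therefore at most $R_{\rm OVA}(f)/\log 2$, for any positive margin. OVA and PAL have the same optimal ranking over all scorers, but over linear scorers one can be perfect while the other is totally wrong.

**Where one normalises matters.** Instead of normalising the labels as in OVA-N, one may divide the whole logistic OVA loss by $|y|$, in the manner of Dembczyński et al. [2012]. The optimal probability for label $i$ is then $\mathbb E[\,y_i/|y|\mid x]\,/\,\mathbb E[\,1/|y|\mid x]$, which gives the recall-optimal order of Menon et al. [2019, Corollary 4]. The argument above still applies, with an extra factor of $L$. So the collapse is not an inherent cost of targeting recall.

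## 5 A worked example

We give an instance of collapse that can be checked by hand. Take $k=1$, $L=1257$ and $\gamma=17/45$. Define $y$ and two vectors $g,v$ blockwise.

| Block size | Relevant | $g$ | $v/\log2$ | Total of $e^{v_j}$ |
|---|---|---|---|---|
| 1 | no | $-\gamma$ | 10 | 1024 |
| 20 | yes | $1$ | 9 | 10240 |
| 20 | yes | $\gamma$ | 7 | 2560 |
| 1216 | no | $-\gamma$ | 0 | 1216 |

Draw a uniform permutation $\pi$, and output the instance $(\pi g,\pi v)$ with labels $\pi y$.

Under $\mathrm{softmax}(v)$, the mean of $g$ is $31/45$, and the mean of $v/\log 2$ is $8$. These equal the corresponding means over the relevant labels. By Lemma 7 below, the scorer that outputs $\pi v$ therefore minimises the softmax risk over all linear scorers. Its precision@1 is zero. By contrast, OVA is consistent here, and since $17/45>1/3$, so is PAL with the hinge.

## 6 Conclusion and future work

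We have determined the margin at which convex, symmetric multiclass reductions can retain their guarantees for linear scorers on separable data. The threshold is $1/3$, and the Weston–Watkins hinge attains it, whereas the softmax can collapse at any margin below one. It remains open whether Theorem 3 extends to asymmetric losses, and what the threshold is for Euclidean margins or regularised risks. The number of relevant labels needed for collapse near the threshold is also open: our bounds are of order $k/(1-3\gamma)$ and $k/(1-3\gamma)^2$.

## A Proofs of results in the body

### A.1 Two lemmas

The first lemma reduces minimisation over all linear scorers to a problem in three variables.

**Lemma 7.** *Let $\ell$ be convex and symmetric. Take finitely many triples $(y^t,g^t,v^t)$, with $g^t$ valid for $y^t$ and $v^t\in\mathbb R^L$, such that neither $\langle g^t,\mathbf 1\rangle$ nor $\langle v^t,\mathbf 1\rangle$ depends on $t$. Draw $t$ uniformly (for PAL), or with probability proportional to $|y^t|$ (for PAL-N and POL). Draw a uniform permutation $\pi$, and output $x=(x',x'')=(\pi g^t,\pi v^t)$ and $y=\pi y^t$. This distribution is $\gamma$-separable. If $(\alpha,\beta,c)$ minimises*

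$$J(\alpha,\beta,c)\doteq\sum_t\ell_{\rm PAL}(y^t,\alpha g^t+\beta v^t+c\mathbf 1),$$

*then the scorer $\alpha x'+\beta x''+c\mathbf 1$ attains $R^{\rm lin}$.*

*Proof.* The scorer $x'$ is a separator. For any linear $f$ and permutation $\pi$, the scorer $\pi^{-1}f(\pi x',\pi x'')$ has the same risk as $f$. By convexity, the average of these scorers over $\pi$ has no larger risk.

The average commutes with permutations. So its bias is a multiple of $\mathbf 1$, and its two weight matrices lie in the span of $I$ and $\mathbf 1\mathbf 1^{\rm T}$. The $\mathbf 1\mathbf 1^{\rm T}$ terms are constant on the support, by the assumption on coordinate sums. The average thus agrees on the support with some $\alpha x'+\beta x''+c\mathbf 1$, whose risk is a fixed positive multiple of $J(\alpha,\beta,c)$. $\square$

For the second lemma, fix $\gamma<1/3$, and put $\delta\doteq1-3\gamma$ and $\epsilon\doteq\delta/8$. Define three levels $\mathsf{hi}\doteq1-\epsilon$, $\mathsf{mid}\doteq\gamma+\epsilon$ and $\mathsf{lo}\doteq-\gamma-\epsilon$. Their differences satisfy

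$$w\doteq\mathsf{hi}-\mathsf{mid}=\tfrac{3-\gamma}4\in[\tfrac23,\tfrac34],\qquad G\doteq\mathsf{mid}-\mathsf{lo}=\tfrac{1+5\gamma}4\in[\tfrac14,\tfrac23],\qquad w-G=\tfrac\delta2.$$

Let $T$ be the union of disjoint sets $A,B$ of size $m$, with $m$ as in Theorem 3. Fix $D\subset A$ of size $k$. Write $(a,b)\in\mathbb R^T$ for the vector equal to $a$ on $A$ and $b$ on $B$. Set

$$z^0=(\mathsf{mid},\mathsf{lo}),\quad z^1=(\mathsf{hi},\mathsf{mid}),\quad z^2=(\mathsf{mid},\mathsf{mid}),\qquad Y^0=A,\quad Y^1=Y^2=T.$$

Call a triple $(e^0,e^1,e^2)$ of vectors in $\mathbb R^T$ *admissible* if $|e^t_j|\le\epsilon$ for $j\notin D$, and $z^t_j+e^t_j=-\gamma$ for $j\in D$. The admissible triples form a compact convex set.

**Lemma 8.** *Let $\psi_i\colon\mathbb R^T\to\mathbb R$, $i\in T$, be convex and differentiable, with $\psi_{\pi(i)}(\pi z)=\psi_i(z)$ for all permutations $\pi$ of $T$. Let*

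$$U^t\doteq\frac1{|Y^t|}\sum_{i\in Y^t}\nabla\psi_i(z^t),\qquad\nu\doteq\max_{t\in\{0,1,2\}}\|U^t\|_1,\qquad K\doteq\frac\nu\delta.$$

*(i) The values $\psi_i(z^t)$, for $t\in\{0,1,2\}$ and $i\in Y^t$, differ by at most $18K$.*

*(ii) $\|\nabla\psi_i(z^t)\|_1\le252K$ for all $i\in A$ and $t\in\{0,1,2\}$.*

*(iii) Over admissible triples, $\Gamma(e)\doteq\sum_t\sum_{i\in Y^t\setminus D}\langle\nabla\psi_i(z^t),e^t\rangle$ takes every value in $[-\nu,\nu]$.*

*Proof.* **Part (i).** Let $z^3=(\mathsf{mid},\mathsf{hi})$. For $i\in A$, write $a_t=\psi_i(z^t)$, which does not depend on $i$. For $j\in B$, symmetry gives $\psi_j(z^1)=a_3$ and $\psi_j(z^2)=a_2$.

The points $z^0,z^1,z^2$ are within distance $1$ of each other in the sup norm. Apply the tangent inequality to the average of $\psi_i$ over $A$ at $z^0$, and to the average over $T$ at $z^1$ and $z^2$. This gives

$$a_1\ge a_0-\nu,\qquad a_2\ge a_0-\nu,\qquad\Big|\frac{a_1+a_3}2-a_2\Big|\le\nu.\tag{2}$$

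Put $\Delta=a_2-a_0$. The points $z^0,z^2,z^3$ lie on a line, with spacings $G$ and $w$. By convexity and (2),

$$w\Delta\le G(a_3-a_2)\le G(a_2-a_1+2\nu)\le G(\Delta+3\nu).\tag{3}$$

Since $w-G=\delta/2$ and $G\le 2/3$, we get $-\nu\le\Delta\le4K$. The first inequality in (3) also gives $a_3-a_0\ge(1+w/G)\Delta\ge-4\nu$. Finally, (2) gives $(a_1-a_0)+(a_3-a_0)\le2\Delta+2\nu\le10K$, using $\nu\le K$. Hence all four values lie in $[a_0-4K,\,a_0+14K]$.

**Part (ii).** Fix $i\in A$ and $t$, and let $\xi=\nabla\psi_i(z^t)$. By symmetry, $\xi$ takes a value $o$ at $i$, a value $p$ on $A\setminus\{i\}$, and a value $q$ on $B$. We first show that

$$|\langle\xi,\mathbf 1_A\rangle|\le33K,\qquad|\langle\xi,\mathbf 1_B\rangle|\le33K.\tag{4}$$

For $t=0$, the two left-hand sides sum to $\|U^0\|_1\le\nu$. For $t\in\{1,2\}$ and $z\in\{z^1,z^2,z^3\}$, consider

$$E_j(z)\doteq\psi_j(z)-\psi_j(z^t)-\langle\nabla\psi_j(z^t),z-z^t\rangle\ge0.$$

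By (2) and $\|z-z^t\|_\infty\le1$, the average of $E_j(z)$ over $j\in T$ is at most $2\nu$. It is constant over $j\in A$, so $E_i(z)\le4\nu$. Now

$$w\langle\xi,\mathbf 1_A\rangle=\langle\xi,z^1-z^2\rangle=a_1-a_2-E_i(z^1)+E_i(z^2),$$

which is at most $22K$ in absolute value. Replacing $z^1$ by $z^3$ gives the same bound for $B$. As $w\ge2/3$, (4) follows.

For any $S\subset T$ of size $m$, the vector $z^2+w\mathbf 1_S$ is a rearrangement of $z^1$, so $\psi_i$ equals $a_1$ or $a_3$ there. The tangent inequality at $z^t$, part (i) and (4) give

$$w\langle\xi,\mathbf 1_S\rangle\le18K+\langle\xi,z^t-z^2\rangle\le18K+33wK.$$

So $\langle\xi,\mathbf 1_S\rangle\le60K$. Take $S$ to be $A\setminus\{i\}$ together with one element of $B$, and then take the complement of this set. Since $m|q|\le33K$, we obtain $(m-1)p\le93K$ and $o\le93K$. The sum of these two numbers is at most $33K$ in absolute value, so $|o|+(m-1)|p|\le219K$. Adding $m|q|$ proves (ii).

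**Part (iii).** Fix a sign $\pm$, and choose $e^t_j=\pm\epsilon\,\mathrm{sign}(U^t_j)$ for $j\notin D$. Then $\|e^t\|_\infty\le2$. Since $U^t$ is constant on $A$, at most a fraction $k/m$ of its $\ell_1$ norm lies on $D$. Thus

$$\pm\langle U^t,e^t\rangle\ge(\epsilon-3k/m)\|U^t\|_1\ge0.$$

Multiply by $|Y^t|\ge m$, sum over $t$, and remove the $3k$ terms with $i\in D$ using (ii). This gives

$$\pm\Gamma(e)\ge(m\epsilon-3k)\nu-3k\cdot2\cdot252K\ge(1625-3-1512)\frac{k\nu}\delta\ge\nu.$$

Intermediate values are attained because the admissible set is convex. $\square$

### A.2 Proof of Theorem 3

We use two standard facts about finite convex functions on Euclidean space.

- **(F1)** If such a function does not tend to $+\infty$ along some ray, it is non-increasing along every ray with that direction. If it tends to $+\infty$ along every ray, it is *coercive*, i.e., has bounded sublevel sets [Rockafellar, 1970, §8].
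- **(F2)** If $F_n\to F$ locally uniformly and $F$ is coercive, then for large $n$ each $F_n$ has a minimiser in a fixed ball, and all limit points of these minimise $F$. To see this, take a sphere about the origin on which $F>F(0)+1$.

**Step 1: simplifying the loss.** Suppose $\ell(1,c\mathbf 1)$ does not tend to infinity as $c\to+\infty$; the case $c\to-\infty$ is identical. By (F1), $\ell(i,f+c\mathbf 1)$ decreases to a limit $\ell_\infty(i,f)$, which is a convex, symmetric, shift-invariant loss. On a finitely supported distribution, the $\ell_\infty$-risk of $f$ is the infimum over $c$ of the $\ell$-risk of $f+c\mathbf 1$. So collapse for $\ell_\infty$ implies collapse for $\ell$. We may therefore assume that $\ell$ is shift-invariant, or that $\ell(1,c\mathbf 1)\to\infty$ as $|c|\to\infty$.

Call $\ell$ *degenerate* if there are vectors $f_n$, each ranking $k$ labels strictly above a label $i$, with $\ell(i,f_n)\to\inf\ell(i,\cdot)$. In this case, constant scorers show collapse on the single example $y=\{i\}$, $x=(2y-\mathbf 1,0)$. We may therefore assume that $\ell$ is not degenerate. In particular, no minimiser of $\ell(i,\cdot)$ ties $i$ with $k$ other labels, since such a minimiser could be perturbed.

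A top-$k$ consistent loss is not degenerate. So the losses in part (b) already satisfy both assumptions.

**Step 2: the construction.** Regard $T$ as a subset of $[L]$, and let $C=[L]\setminus T$, so that $|C|\ge6m$. For $z\in\mathbb R^T$, let $\iota(z)\in\mathbb R^L$ equal $z$ on $T$, and equal $-\frac23-\frac1{|C|}\sum_{j\in T}z_j$ on $C$. The map $\iota$ is affine, and all its values have the same coordinate sum. If $z\in[-1,1]^T$, the entries of $\iota(z)$ on $C$ lie in $[-1,-1/3]$.

For an admissible triple $e$, set

$$y^t=Y^t\setminus D,\qquad g^t=\iota(z^t+e^t),\qquad v^t=\iota(z^t),\qquad t=0,1,2.$$

These satisfy the assumptions of Lemma 7, and $k\le|y^t|\le2m$. Let $F(\tau,c)\doteq J(0,\tau,c)$, which does not depend on $e$. If $\ell$ is shift-invariant, we fix $c=0$ and view $F$ as a function of $\tau$ alone.

We claim that $F$ is coercive. Otherwise, by (F1) and non-negativity, there is $(\tau,c)\ne0$ such that $\ell(i,\cdot)$ is non-increasing in the direction $r=\tau v^1+c\mathbf 1$ for every $i\in y^1$. Step 1 excludes $\tau=0$. If $\tau>0$, take $i\in B$. If $\tau<0$, take $i\in A\setminus D$. In both cases $r$ ranks $m$ labels strictly above $i$. Adding large multiples of $r$ to a minimising sequence for $\ell(i,\cdot)$ shows that $\ell$ is degenerate, a contradiction.

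**Step 3: differentiable losses.** Let $\ell$ be any differentiable, convex, symmetric loss for which $F$ has a minimiser $(\tau,c)$. We show that $(0,\tau,c)$ minimises $J$ for some admissible $e$.

Put $h^t=\tau v^t+c\mathbf 1$ and $u^t=\sum_{i\in y^t}\nabla\ell(i,h^t)$. Then

$$\sum_t\langle u^t,v^t\rangle=0,\qquad\sum_t\langle u^t,\mathbf 1\rangle=0,\tag{5}$$

where the second identity is automatic for a shift-invariant loss. By convexity of $J$, it suffices to find $e$ with $\sum_t\langle u^t,g^t\rangle=0$.

Apply Lemma 8 to $\psi_i(z)\doteq\ell(i,\tau\iota(z)+c\mathbf 1)$. By the chain rule and (5),

$$\Gamma(e)=\tau\sum_t\langle u^t,g^t-v^t\rangle=\tau\sum_t\langle u^t,g^t\rangle.\tag{6}$$

If $\tau\ne0$, Lemma 8(iii) provides the required $e$. If $\tau=0$, symmetry gives

$$\nabla\ell(i,c\mathbf 1)=\kappa\mathbf 1-a\mathbf 1_{\{i\}}\tag{7}$$

for constants $\kappa,a$. Choose $e^t=0$ outside $D$. Then $g^t-v^t$ sums to zero and vanishes on $y^t$, so it is orthogonal to $u^t$. The claim follows from (5).

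**Step 4: part (a).** Convolve $\ell$ with smooth, permutation-invariant densities whose compact supports shrink to the origin. This gives differentiable, convex, symmetric losses $\ell_n\to\ell$ locally uniformly, which are shift-invariant if $\ell$ is.

By (F2) and Step 3, for large $n$ there are bounded $(\tau_n,c_n)$ and admissible $e_n$ such that $(0,\tau_n,c_n)$ minimises the corresponding function $J_n$. Pass to a subsequence along which these converge to $(\tau,c)$ and $e$. Then $J_n\to J$ locally uniformly, so $(0,\tau,c)$ minimises $J$. By Lemma 7, $f^*(x)=\tau x''+c\mathbf 1$ attains $R^{\rm lin}$.

If $\tau\ge0$, the labels of $D$ score at least as high under $\tau v^t$ as every relevant label. If $\tau<0$, the labels of $C$ do. Hence $f^*(x)-\theta x'$ is totally wrong for every $\theta>0$. Its risk tends to $R^{\rm lin}$ as $\theta\to0$, which proves (a).

**Step 5: part (b).** We first show that every minimiser $(\tau,c)$ of $F$ has $\tau\ne0$ and $\nu>0$, in the notation of Step 3.

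Suppose $\tau=0$. Let $\bar v<0$ be the common coordinate mean of the $v^t$. By (5) and (7),

$$0=\sum_t\langle u^t,v^t-\bar v\mathbf 1\rangle=-a\sum_t\sum_{i\in y^t}(v^t_i-\bar v).$$

Every term of the last sum is positive, so $a=0$. Then (5) gives $\kappa=0$. So $c\mathbf 1$ minimises $\ell(i,\cdot)$, contradicting Step 1.

Suppose $\tau\ne0$ and $\nu=0$. By Lemma 8(ii) and symmetry, $\nabla\psi_i(z^2)=0$ for all $i\in T$. So each partial derivative of $\ell(i,\cdot)$ at $h^2$ in a coordinate of $T$ equals the common partial derivative on $C$. That is, $\nabla\ell(i,h^2)=\kappa\mathbf 1$, with the same $\kappa$ for all $i\in T$.

By Lemma 8(i), $\ell(i,h^t)=\ell(i,h^2)$ for $i\in Y^t$. Since the $h^t$ have equal coordinate sums, the tangent plane at $h^2$ also supports $\ell(i,\cdot)$ at $h^t$. Hence $\nabla\ell(i,h^t)=\kappa\mathbf 1$, and (5) forces $\kappa=0$. So $h^2$ minimises $\ell(i,\cdot)$ while tying all of $T$, again contradicting Step 1.

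We now break the ties. For $0<\eta\le\epsilon$, replace $v^t$ by $v^t_\eta=\iota(z^t+\eta\mathbf 1_D)$, keeping the definition of $g^t$. By (F2), along some sequence $\eta\to0$, the resulting functions $F_\eta$ have minimisers $(\tau_\eta,c_\eta)$ converging to a minimiser $(\tau,c)$ of $F$. The corresponding gradients $u^t_\eta$ converge to $u^t$, because a differentiable convex function has a continuous gradient.

By (6) and Lemma 8(iii), $\sum_t\langle u^t,g^t\rangle$ takes both strictly positive and strictly negative values over admissible triples. The same is true of $\sum_t\langle u^t_\eta,g^t\rangle$ for small $\eta$, so this sum vanishes for some admissible triple. By Lemma 7, $\tau_\eta x''+c_\eta\mathbf 1$ then attains $R^{\rm lin}$.

For small $\eta$ we have $\tau_\eta\ne0$. If $\tau_\eta>0$, the labels of $D$ score strictly above all relevant labels. If $\tau_\eta<0$, those of $C$ do. The minimiser is thus totally wrong. Since $|y^t|\ge k$, the separator has precision@$k$ equal to one. $\square$

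### A.3 Remaining proofs

*Proof of Proposition 4.* **Part (a).** By convexity, $\phi(z)+\phi(-z)\ge2\phi(0)$, with equality for $|z|\le1-\gamma$. Also, $\phi(z)=0$ for $z\ge2\gamma$, and $\phi(z)\ge\phi(0)=\frac{1+\gamma}2\ge\frac12$ for $z\le0$. Let $I(y,f)$ count the pairs $i\in y$, $j\notin y$ with $f_i\le f_j$. For any $f$, and any $g$ valid for $y$,

$$\ell_{\rm PAL}(y,g)=|y|(|y|-1)\phi(0),\qquad\ell_{\rm PAL}(y,f)\ge\ell_{\rm PAL}(y,g)+\tfrac12I(y,f).$$

So the separator attains $R^{\rm lin}$ for both reductions.

If $\mathrm{Top}_k(f)$ contains $n<\min(k,|y|)$ relevant labels, then

$$I(y,f)\ge(k-n)(|y|-n)\ge\min(k,|y|)-n.$$

Dividing by $k$ or by $|y|$ and taking expectations gives the two bounds. The pointwise excess losses are non-negative, so the two excess risks are within a factor $L$ of each other. This gives the last claim.

**Part (b).** For a distribution $p$ on $[L]$, let $\Phi(f)=\sum_ip_i\ell_\gamma(i,f)$. As $\gamma>1/3$, its gradient is $M$-Lipschitz for some $M$ depending only on $L$ and $\gamma$. Suppose $p_a>p_b$ and $f_a\le f_b$. Then

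$$\begin{aligned}\partial_b\Phi-\partial_a\Phi={}&\sum_{j\ne a,b}\big[p_a\rho(f_a-f_j)-p_b\rho(f_b-f_j)\big]+\sum_{j\ne a,b}p_j\big[\rho(f_j-f_b)-\rho(f_j-f_a)\big]\\&+2\big[p_a\rho(f_a-f_b)-p_b\rho(f_b-f_a)\big].\end{aligned}$$

Both sums are non-negative, since $\rho$ is non-negative and non-increasing. The last term is at least $2(p_a-p_b)$. A gradient step now shows that

$$\Phi(f)-\inf\Phi\ge\frac{\|\nabla\Phi(f)\|_2^2}{2M}\ge\frac{(p_a-p_b)^2}M.$$

If $f$ has excess top-$k$ error $r>0$ under $p$, there are $a\notin\mathrm{Top}_k(f)$ and $b\in\mathrm{Top}_k(f)$ with $p_a-p_b\ge r/k$. So the conditional excess $\ell_\gamma$-risk is at least $r^2/(Mk^2)$. Taking expectations and applying Jensen's inequality proves consistency. $\square$

*Proof of Lemma 5.* Linear scorers are closed under scaling, so we may take $\phi(z)=(2\gamma-z)_+$ in (1). Then $\phi(z)+\phi(-z)=4\gamma+(|z|-2\gamma)_+$. Let $n=|y|$.

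For valid $g$, the loss is a convex function of the relevant scores in $[\gamma,1]^n$, and so is largest at a vertex. At a vertex, at most $n^2/4$ pairs have unequal scores. Hence

$$\ell_{\rm PAL}(y,g)\le2\gamma n(n-1)+\tfrac14n^2(1-3\gamma).$$

A totally wrong scorer has loss at least $2\gamma n(n-1)+2\gamma kn$. The difference is at least $n\big(2\gamma k-s(1-3\gamma)/4\big)$. This is bounded away from zero, with or without normalisation. $\square$

*Proof of Proposition 6.* **Part (a).** The assumption reads $\Lambda(s,k)>\frac{1+\gamma}{1-\gamma}$. Let $m$ attain the maximum defining $\Lambda$; necessarily $1\le m\le s-1$. Partition $[L]$ into $A,B,D,C$, of sizes $m$, $s-m$, $k$ and $L-s-k$. Let $y=A\cup B$.

Let $\lambda(u)=\log u$ for the softmax, and $\lambda(u)=\log\frac u{1-u}$ for OVA-N. For a positive probability vector $\mu$, the gradient of the normalised loss at the coordinatewise image $\lambda(\mu)$ is $\mu-y/s$ in both cases. It is orthogonal to $\mathbf 1$. We choose $\mu$ so that it is also orthogonal to $\lambda(\mu)$ and to a valid vector.

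Let $g^+$ equal $1$ on $A$, $\gamma$ on $B$, and $-\gamma$ elsewhere. If $\bar\mu$ is uniform on $A\cup D$, then

$$\langle\bar\mu-y/s,\,g^+\rangle=\frac{(s-m)(1-\gamma)}s-\frac{k(1+\gamma)}{m+k}>0.\tag{8}$$

Perturb $\bar\mu$ to a probability vector $\mu^0$ with support $A\cup B\cup D$, whose entries on $D$ strictly exceed all others. For a small enough perturbation, the inequality in (8) persists, and

$$\sum_{j\notin C}(\mu^0_j-y_j/s)\,\lambda(\mu^0_j)>0.$$

Indeed, as $\mu^0\to\bar\mu$, the terms with $j\in B$ tend to $+\infty$ and the others stay bounded.

Let $\mu^\theta=(1-\theta)\mu^0+\theta\mathbf 1_C/|C|$. Fix $\theta_0\in(0,1)$, independent of $L$, such that $\langle\mu^\theta-y/s,g^+\rangle>0$ for all $\theta\le\theta_0$. The continuous function

$$Q(\theta)\doteq\langle\mu^\theta-y/s,\,\lambda(\mu^\theta)\rangle$$

has a positive limit as $\theta\to0$. Its value at $\theta_0$ is $\theta_0\lambda(\theta_0/|C|)$ plus a constant independent of $L$, and so is negative for large $L$. Choose $\theta\in(0,\theta_0)$ with $Q(\theta)=0$, and set $\mu=\mu^\theta$ and $v=\lambda(\mu)$.

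The valid vector $g^-=\gamma(2y-\mathbf 1)$ satisfies $\langle\mu-y/s,g^-\rangle=2\gamma(\langle\mu,y\rangle-1)<0$. So some convex combination $g$ of $g^+$ and $g^-$ is valid and orthogonal to $\mu-y/s$.

Apply Lemma 7 to the single triple $(y,g,v)$. The gradient of $J$ vanishes at $(0,1,0)$, so the scorer $x''$ attains $R^{\rm lin}$. It is totally wrong, since $v$ ranks $D$ strictly above $A\cup B$. The logistic loss is strictly convex, and the softmax loss is strictly convex modulo $\mathbf 1$. Hence all linear minimisers induce the same ranking on the support.

**Part (b).** Suppose $f\in\mathbb R^L$ ranks $k$ irrelevant labels strictly above all of $y$. Let $n=|y|\le s$, let $g$ be valid for $y$, and let $\mu=\mathrm{softmax}(f)$. Sort the labels by decreasing score. Then $\mu$ is a mixture of uniform distributions on prefixes of this order.

Consider a prefix with $m$ relevant labels, and let $\bar g\in[\gamma,1]$ be their mean under $g$; put $\bar g=\gamma$ if $m=0$. If $m\ge1$, the prefix contains at least $k$ irrelevant labels. In all cases, the mean of $g$ over the prefix is therefore at most $\frac{m\bar g-k\gamma}{m+k}$. The mean of $g$ over $y$ is at least $\frac{m\bar g+(n-m)\gamma}n$. The first bound minus the second equals

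$$\frac{k(\bar g+\gamma)}{m+k}\left[\frac{(n-m)(m+k)}{nk}\cdot\frac{\bar g-\gamma}{\bar g+\gamma}-1\right]\le-\kappa,\qquad\kappa\doteq\frac{2\gamma k}{s+k}\left[1-\Lambda(s,k)\frac{1-\gamma}{1+\gamma}\right]>0.$$

So the derivative of $\ell_{\rm PAL-N}(y,\cdot)$ at $f$ in the direction $g$, namely $\langle\mu-y/n,g\rangle$, is at most $-\kappa$. The second derivative in this direction is a variance of the entries of $g$, and so is at most $1$ everywhere. Adding $\kappa$ times the separator to any totally wrong linear scorer thus lowers its PAL-N and PAL losses by at least $\kappa^2/2$, almost surely. This excludes collapse. $\square$
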